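# Fisher consistency of cost-based multicategory support vector machines: a complete characterization

Claude

*Autonomous unpublished manuscript*

The Support Vector Machine (SVM) is often applied to problems in which some errors cost more than others. A standard convex extension, also known as the structured SVM, uses the costs as required margins. It is not Fisher consistent in general, and it has been open for which costs it is. In this paper, we settle this question for all cost matrices. Consistency holds exactly when the costs form a metric satisfying one identity on every set of at most six classes. Equivalently, the costs are distances in a suitably weighted bipartite Helly graph with no $K_{3,3}$. No other symmetric choice of margins enlarges this family. Within it, we obtain an excess risk bound with the sharp constant 2, whatever the number of classes. For all other metric costs, we determine the exact worst-case excess cost.

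Keywords and phrases: Fisher consistency, Multicategory classification, Structured SVM, Utility, Weighted learning.

## 1. INTRODUCTION

Large margin classifiers replace the cost of a decision by a loss that is easier to minimize. A basic requirement on such a loss is Fisher consistency: its population minimizer should yield the Bayes rule. The binary hinge loss meets this requirement. Its extension through the generalized functional margin (Crammer and Singer, 2001; Liu and Shen, 2006) can fail when no class has probability above one half (Zhang, 2004; Liu, 2007).

Unequal costs raise a further difficulty. Liu, Wu and He (2010) observed that their cost-weighted version of this SVM is not convex. They used utilities as weights instead, and obtained Fisher consistency by truncating the loss, which again gives up convexity. This leads to the question of when costs, convexity and consistency can be combined in an SVM of this type.

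Convexity is kept if the costs enter as margins, as in Taskar et al. (2003) and Tsochantaridis et al. (2005). For symmetric costs, Nowak-Vila et al. (2022) proved that consistency of this loss forces the cost to be a metric in which every three classes have a median. They also proved that tree metrics admit a consistent prediction rule. Fei and Luo (2026) showed that the median condition is not sufficient for the argmax rule, and that paths are the only trees for which this rule is consistent at every distribution. To our knowledge, no necessary and sufficient condition has been available beyond trees.

We give such a condition, both for arbitrary prediction rules and for the argmax rule. For $k$ classes it can be checked in $O(k^4)$ operations. We also show that consistency always comes with an excess risk bound with constant 2. Linear bounds were known for consistent polyhedral losses, with constants depending on the loss (Frongillo and Waggoner, 2021; Finocchiaro et al., 2024).

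Our analysis uses the tight span of Isbell (1964) and Dress (1984), and it connects the SVM to pairing properties in location theory. McMorris et al. (1998) proved such a property for cube-free median graphs. For unweighted graphs, our condition $\varepsilon(C)=0$ below is the double-pairing property of Bénéteau et al. (2024). They showed that it confines the graph to the bipartite Helly class, and gave a local criterion that still ranges over all vertex weights. The six-class criterion and the description by one forbidden subgraph appear to be new in that setting as well.

Section 2 introduces the losses. Section 3 gives the characterization, and Section 4 gives the prediction rule and its risk bound. Examples and a discussion follow in Sections 5 and 6. The theorems are proved in the Appendix.

## 2. STANDARD AND WEIGHTED MULTICATEGORY SVMS

### 2.1 General framework

Let $(\boldsymbol X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$ and $k\ge2$. Predicting $j$ when the class is $y$ costs $C_{yj}$, where $C_{yy}=0$ and $C_{yj}>0$ for $j\ne y$. Symmetry is not assumed. We call $C$ a *metric* if it is symmetric and satisfies the triangle inequality.

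Let $\Delta$ be the probability simplex, and let $\mathbf p\in\Delta$ be the conditional distribution of $Y$ at a given input. If $\mathbf c_z$ is column $z$ of $C$, the Bayes cost is $b(\mathbf p)=\min_z\mathbf p^T\mathbf c_z$. A class attaining it is a *Bayes class*. We write $\mathbf e_y$ for the unit vectors and $\mathbf q_{xy}=(\mathbf e_x+\mathbf e_y)/2$. Throughout, a pair of classes may have $x=y$.

### 2.2 Weighted hinge losses

A *margin matrix* $M$ has zero diagonal and positive entries elsewhere. For $\mathbf f\in\mathbb R^k$, define

$$L_M(\mathbf f,y)=\max_j\,(M_{yj}+f_j-f_y),\qquad r_M(\mathbf f,\mathbf p)=\sum_yp_yL_M(\mathbf f,y).\tag{1}$$

The minimum over $\mathbf f$ is attained, since it is a bounded linear program. Adding a constant to $\mathbf f$ changes nothing, so we omit the usual sum-to-zero constraint.

Unit margins give the standard multicategory hinge loss. The choice $M=C$ gives the *cost-based SVM*. With a nonnegative utility matrix $U$, we may also form

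$$\sum_jU_{yj}L_M(\mathbf f,j).\tag{2}$$

For unit margins, (2) is the convex utility-based loss of Liu, Wu and He (2010).

**Definition 2.1.** A *prediction rule* is a map $\delta:\mathbb R^k\to\{1,\dots,k\}$. The loss $L_M$ is *Fisher consistent with $\delta$ on $\mathcal P\subset\Delta$* if, for every $\mathbf p\in\mathcal P$ and every minimizer $\mathbf f$ of $r_M(\cdot,\mathbf p)$, the class $\delta(\mathbf f)$ is a Bayes class for $C$.

Statements about the argmax rule below hold for any way of breaking ties.

## 3. FISHER CONSISTENCY OF THE COST-BASED SVM

### 3.1 The price of the convex formulation

For symmetric $M$, let

$$T(M)=\{\mathbf t\in\mathbb R^k:\ t_x+t_y\ge M_{xy}\text{ for all }x,y\}.$$

A pair is *tight* for $\mathbf t$ if its constraint holds with equality. Directly from (1),

$$\tfrac12L_M(\mathbf f,\cdot)\in T(M),\qquad L_M(-\mathbf t,\cdot)\le2\mathbf t\quad\text{for }\mathbf t\in T(M).\tag{3}$$

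Hence $\min_{\mathbf f}r_M(\mathbf f,\mathbf p)=2\min_{\mathbf t\in T(M)}\mathbf p^T\mathbf t$.

When $C$ is a metric, its columns belong to $T(C)$. The SVM thus minimizes expected cost over a larger set of cost vectors than the $k$ available predictions. The largest resulting gap is

$$\varepsilon(C)=\max_{\mathbf p\in\Delta}\Big\{b(\mathbf p)-\min_{\mathbf t\in T(C)}\mathbf p^T\mathbf t\Big\}\ge0.$$

**Theorem 3.1.** *Let $C$ be a metric. For a symmetric margin matrix $M$ and a possibly randomized rule $\delta$, consider*

$$\sup_{\mathbf p\in\Delta}\ \sup_{\mathbf f\in\operatorname{argmin}r_M(\cdot,\mathbf p)}\big\{E\,\mathbf p^T\mathbf c_{\delta(\mathbf f)}-b(\mathbf p)\big\}.$$

*The minimum of this quantity over $M$ and $\delta$ equals $\varepsilon(C)$, and it is attained with $M=C$.*

Thus the costs themselves are a minimax choice among symmetric margins.

### 3.2 The consistent cost matrices

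Let $G$ be a connected graph on the classes, and let $\rho$ be distance counted in edges. The *first steps* from $z$ toward $x$ are

$$F_z(x)=\{u:\ u\text{ is adjacent to }z,\ \rho(u,x)=\rho(z,x)-1\}.$$

We write $K_{a,b}$ for the complete bipartite graph with sides of sizes $a$ and $b$.

**Definition 3.1.** A connected bipartite graph with positive edge lengths is *admissible* if the following hold.

- (G1) Opposite edges of every 4-cycle have equal lengths.
- (G2) If $\rho(z,x)\ge2$, the members of $F_z(x)$ have a common neighbor $w$ with $\rho(w,x)=\rho(z,x)-2$.
- (G3) There is no subgraph $K_{3,3}$.

A matrix is *admissible* if it is the shortest path metric of such a graph.

The bipartite graphs satisfying (G2) are known as bipartite Helly graphs, or absolute retracts of bipartite graphs (Bandelt et al., 1987). Our main result is the following.

**Theorem 3.2.** *For any cost matrix $C$, the following are equivalent.*

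*(a) Some $L_M$, with $M=C$ or with $M$ symmetric, is Fisher consistent with some rule on a dense subset of $\Delta$.*

*(b) $L_C$ is Fisher consistent with some rule on all of $\Delta$.*

*(c) $L_C$ is Fisher consistent with the argmax rule on the set of strictly positive $\mathbf p$ having a unique Bayes class.*

*(d) $C$ is a metric, and every set $A$ of at most six classes satisfies*

$$2\min_{1\le z\le k}\sum_{y\in A}C_{yz}=\max_\pi\sum_{y\in A}C_{y\pi(y)},\tag{4}$$

*where $\pi$ ranges over the permutations of $A$.*

*(e) $C$ is admissible.*

For $|A|=3$, (4) is the median condition of Nowak-Vila et al. (2022). Example 3 shows that six cannot be replaced by five. By (a), if $C$ is not admissible, every rule fails on a nonempty open set of distributions.

The proof shows that $C$ determines its graph: two classes are adjacent exactly when no third class lies between them. Each condition in Definition 3.1 can then be checked in $O(k^4)$ operations. For (G3), count the common neighbors of each triple.

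### 3.3 Ties and zero probabilities

At the distributions excluded in (c), the argmax rule can fail although another rule succeeds. The next theorem says exactly when this happens.

**Theorem 3.3.** *The loss $L_C$ is Fisher consistent with the argmax rule*

*(i) on all strictly positive $\mathbf p$ if and only if $C$ is admissible and its graph contains no $K_{2,3}$;*

*(ii) on all of $\Delta$ if and only if $C$ is admissible and its graph is a path or a 4-cycle.*

The graphs in (i) are the cube-free median graphs. Restricted to trees, (ii) is the classification of Fei and Luo (2026).

## 4. PREDICTION VIA LINEAR PROGRAMMING

Let $C$ be admissible. Given a fitted vector $\mathbf f$, solve for each class $z$ the linear program

$$\max\ \lambda_z\quad\text{subject to}\quad\boldsymbol\lambda\in\Delta,\quad C\boldsymbol\lambda\le\tfrac12L_C(\mathbf f,\cdot).\tag{5}$$

Let $\delta^*(\mathbf f)$ be the first class with the largest optimal value.

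**Theorem 4.1.** *If $C$ is admissible, then (5) is feasible. For every distribution of $(\boldsymbol X,Y)$ and every measurable $\mathbf f$,*

$$E\,C_{Y\delta^*(\mathbf f(\boldsymbol X))}-\inf_\phi E\,C_{Y\phi(\boldsymbol X)}\le2\Big\{E\,L_C(\mathbf f(\boldsymbol X),Y)-\inf_{\mathbf f'}E\,L_C(\mathbf f'(\boldsymbol X),Y)\Big\},\tag{6}$$

*where the infima are over all measurable functions. For some admissible $C$ with $k=6$, no deterministic rule satisfies (6) with a smaller constant.*

The constant is free of $k$ because the bounded faces of $T(C)$ turn out to have dimension at most three.

Theorem 3.2 excludes every asymmetric cost. Combining admissible margins with utility weights recovers many of them.

**Corollary 4.1.** *Let $M$ be admissible, let $U$ be nonnegative, and suppose that each row of $C-UM$ is constant. Then (6) holds with the convex loss (2) in place of $L_C$, and with $\delta^*$ computed from $M$.*

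Indeed, the conditional form of (6) for $M$ is homogeneous in $\mathbf p$, so it applies to $U^T\mathbf p$. For example, take $M_{jz}=|j-z|$. Every convex sequence is a constant plus a nonnegative combination of the rows of $M$. The corollary therefore covers all cost matrices with convex rows.

## 5. EXAMPLES

**Example 1.** Every tree with positive edge lengths is admissible. So is the Cartesian product of two trees, which describes two ordinal or hierarchical responses with additive costs. In such a product there are at most two first steps, and two first steps complete to a square. With three nontrivial factors, (G2) fails.

**Example 2.** For equal costs, a uniform $\mathbf p$ and $\mathbf t\equiv1/2$ give $\varepsilon(C)\ge1/2-1/k$. For the Hamming cost on $m=2^r-1$ bits,

$$(m-1)/4\le\varepsilon(C)\le m/4.$$

For the lower bound, take $\mathbf p$ uniform on the simplex code. Its words are at mutual distance $(m+1)/2$ and every bit is balanced. Thus $b(\mathbf p)=m/2$, while $\mathbf t$ may equal $(m+1)/4$ on the code. For the upper bound, use $2\mathbf p^T\mathbf t\ge\mathbf p^TC\mathbf p\ge b(\mathbf p)$ and $b(\mathbf p)\le m/2$. So in the worst case the SVM needlessly misclassifies about a quarter of the bits, whatever symmetric margins and rule are used.

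**Example 3.** With unit lengths, $K_{2,3}$ is admissible, and so is $K_{3,3}$ with one edge removed. In $K_{3,3}$ itself, any five classes form a $K_{2,3}$, so (4) holds whenever $|A|\le5$. On all six classes, its two sides are 14 and 12.

## 6. DISCUSSION

We have determined the costs for which the cost-based SVM is Fisher consistent. For admissible costs, a convex fit and a linear program give a risk bound that does not deteriorate with the number of classes. For all other costs, neither a new prediction rule nor a symmetric adjustment of the margins restores consistency. One then needs a different loss, such as that of Lee et al. (2004), the truncated loss of Liu, Wu and He (2010), or (2) when Corollary 4.1 applies.

As usual for Fisher consistency, the decision functions are unrestricted. Models in which the scores must decompose over parts of the response are not covered. Neither are losses in which the costs rescale the slack variables.

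## APPENDIX

When $C$ is a metric, we write $d(x,y)=C_{xy}$ and $T=T(C)$. We say that $z$ is *between* $x$ and $y$ if $d(x,z)+d(z,y)=d(x,y)$. These $z$ are exactly the Bayes classes at $\mathbf q_{xy}$, and $b(\mathbf q_{xy})=d(x,y)/2$.

**Lemma A.1.** *Let $M$ be symmetric and $C$ a metric. Every $\mathbf p\in\Delta$ is a convex combination $\sum\alpha_{xy}\mathbf q_{xy}$ over pairs whose risks $r_M(\cdot,\mathbf q_{xy})$ have a common minimizer. For every class $z$,*

$$\sum\alpha_{xy}\{\mathbf q_{xy}^T\mathbf c_z-b(\mathbf q_{xy})\}\ge b(\mathbf p)-\min_{\mathbf t\in T}\mathbf p^T\mathbf t.\tag{7}$$

*Proof.* Let $\mathbf t'$ minimize $\mathbf p^T\mathbf t'$ over $T(M)$. By linear programming duality, $\mathbf p$ is a nonnegative combination of the $\mathbf q_{xy}$ over the tight pairs of $\mathbf t'$, and the weights necessarily sum to one. By (3), $-\mathbf t'$ minimizes the risk at each such $\mathbf q_{xy}$. Finally, $\mathbf p^T\mathbf c_z\ge b(\mathbf p)$, and $b(\mathbf q_{xy})\le\mathbf q_{xy}^T\mathbf t$ for all $\mathbf t\in T$. □

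**Proof of Theorem 3.1.** Apply Lemma A.1 to a $\mathbf p$ attaining $\varepsilon(C)$, and let $\mathbf f$ be the common minimizer. Averaging (7) over $z=\delta(\mathbf f)$ shows that the excess cost is at least $\varepsilon(C)$ at some $\mathbf q_{xy}$.

Now let $M=C$ and $\mathbf t=\frac12L_C(\mathbf f,\cdot)\in T$. Then $\max_{\mathbf p}\min_{\boldsymbol\lambda\in\Delta}\mathbf p^T(C\boldsymbol\lambda-\mathbf t)\le\varepsilon(C)$. The minimax theorem gives $\boldsymbol\lambda\in\Delta$ with $C\boldsymbol\lambda\le\mathbf t+\varepsilon(C)\mathbf 1$. Draw $\delta(\mathbf f)$ from $\boldsymbol\lambda$. If $\mathbf f$ minimizes the risk at $\mathbf p$, then $\mathbf p^T\mathbf t\le b(\mathbf p)$, so the excess cost is at most $\varepsilon(C)$. □

We next record the geometry of admissible graphs. Note that (G1) forces all edges of a $K_{2,3}$ to have the same length. Parts (i) and (ii) below are versions of results of Bandelt (1985) and Bandelt et al. (1987), and we include their proofs.

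**Lemma A.2.** *Let $d$ be the metric of an admissible graph.*

*(i) The shortest paths for $d$ and $\rho$ coincide. For an edge $zu$, the difference $d(y,u)-d(y,z)$ is $-d(z,u)$ if $u\in F_z(y)$, and $d(z,u)$ otherwise.*

*(ii) Let $S$ be nonempty, with $z\notin S$ and $z$ between no two members of $S$. Then $K=\bigcap_{x\in S}F_z(x)$ is nonempty.*

*(iii) If $K=\bigcap_{x\in S}F_z(x)$ has at least three members, then some $w\ne z$ is adjacent to all of $K$ and lies between $z$ and every $x\in S$. Moreover, $F_z(x)=K$ for every $x\in S$.*

*Proof.* (i) By induction on $\rho(z,x)$, all $\rho$-shortest paths from $z$ to $x$ have the same length $D(z,x)$. Indeed, two different first steps $u,u'$ have a common next step $w$ by (G2), and the paths $zuw$ and $zu'w$ have equal length by (G1). Since the graph is bipartite, $\rho(\cdot,x)$ changes by one across each edge. Therefore $D(\cdot,x)$ changes by the length of that edge, in the same direction. Every path from $z$ to $x$ thus has length at least $D(z,x)$, with equality exactly when it is $\rho$-shortest.

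(ii) The case $|S|=1$ is clear. For $S=\{x,y\}$, use induction on $\rho(z,y)$. Let $y'$ be a neighbor of $y$ closer to $z$. If $z$ is not between $x$ and $y'$, the induction applies, since $F_z(y')\subset F_z(y)$. Otherwise $\rho(x,y)=\rho(x,y')-1$. If $y'=z$, then $y$ is a common first step. If not, take a neighbor $y''$ of $y'$ closer to $z$. Both $y$ and $y''$ belong to $F_{y'}(x)$, so they have a common neighbor $w$ with $\rho(x,w)=\rho(x,y')-2$. Also $\rho(z,w)=\rho(z,y')$. Hence $z$ is not between $x$ and $w$, and we may use $w$ in place of $y'$.

For larger $S$, fix $x\in S$ and, by induction, a common first step $u$ for $S\setminus\{x\}$. Suppose $u\notin F_z(x)$, so that $z\in F_u(x)$. Let $w$ be the common neighbor of $F_u(x)$ given by (G2). Then $w\in F_z(x)$. For any other $y\in S$,

$$\rho(x,u)+\rho(u,y)=\rho(x,z)+\rho(z,y)>\rho(x,y).$$

The two-point case gives $v\in F_u(x)\cap F_u(y)$. As $w$ is adjacent to $v$, we have $\rho(w,y)\le\rho(u,y)=\rho(z,y)-1$. Thus $w\in K$.

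(iii) For each $x\in S$, (G2) gives a common neighbor $w_x\ne z$ of $F_z(x)$ lying between $z$ and $x$. Two different $w_x$, together with $z$ and three members of $K$, would form a $K_{3,3}$. So all $w_x$ equal one vertex $w$. Each $F_z(x)$ is then the set of common neighbors of $z$ and $w$. □

**Lemma A.3.** *If $C$ is admissible, then $\varepsilon(C)=0$. If its graph also has no $K_{2,3}$, then at any $\mathbf p$ every non-Bayes class has a neighbor with smaller expected cost.*

*Proof.* Suppose that $\mathbf p^T\mathbf t<\mathbf p^T\mathbf c_z$ for some $\mathbf t\in T$. We find a class with smaller expected cost than $z$.

The vector $\mathbf s=\mathbf t-\mathbf c_z$ satisfies $s_x+s_y\ge0$ whenever $z$ is between $x$ and $y$. Since

$$0>\mathbf p^T\mathbf s=\int_0^\infty\big[\mathbf p\{y:s_y\ge\theta\}-\mathbf p\{y:s_y\le-\theta\}\big]\,d\theta,$$

there is $\theta>0$ for which $S=\{y:s_y\le-\theta\}$ has larger probability than $N=\{y:s_y\ge\theta\}$.

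If $x\in S$ and $y\notin N$, then $s_x+s_y<0$. So $z$ is not between them, and in particular $y\ne z$. By Lemma A.2(ii) applied to $S\cup\{y\}$, the set $K=\bigcap_{x\in S}F_z(x)$ meets $F_z(y)$ for every $y\notin N$.

If $K=\{u,u'\}$, possibly with $u=u'$, put

$$\mathbf v=\frac{\mathbf c_u-\mathbf c_z}{d(z,u)}+\frac{\mathbf c_{u'}-\mathbf c_z}{d(z,u')}.$$

If $|K|\ge3$, take $w$ from Lemma A.2(iii). All edges from $z$ and $w$ to $K$ have one length $\ell$, and we put $\mathbf v=(\mathbf c_w-\mathbf c_z)/\ell$.

In both cases $v_y=-2$ on $S$, $v_y\le0$ outside $N$, and $v_y\le2$ on $N$. Hence $\mathbf p^T\mathbf v<0$, and one of $u,u'$, or else $w$, is better than $z$. This cannot happen for a Bayes class, so $\varepsilon(C)=0$.

For the second claim, take $\mathbf t$ to be the column of a Bayes class, and note that $|K|\ge3$ produces a $K_{2,3}$. □

**Proof of Theorem 3.2.** Distinct columns of $C$ tie only on a hyperplane, so the set in (c) is dense. Thus each of (b) and (c) implies (a).

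*(a) implies (d).* Let $\Gamma(\mathbf f)$ be the closed convex set of $\mathbf p$ at which $\mathbf f$ minimizes $r_M(\cdot,\mathbf p)$. We first show, by a standard argument for polyhedral losses (cf. Finocchiaro et al., 2024), that

$$\text{all members of }\Gamma(\mathbf f)\text{ have a common Bayes class.}\tag{8}$$

By the subgradient condition, $\Gamma(\mathbf f)$ depends only on which indices attain the maxima in (1). There are therefore finitely many such sets, and those with nonempty interior cover $\Delta$. If $\Gamma(\mathbf f')$ has nonempty interior, then $\delta(\mathbf f')$ is a Bayes class on a dense subset of it, and hence on all of it.

Given a nonempty $\Gamma(\mathbf f)$, choose such a $\Gamma(\mathbf f')$ containing one of its relative interior points. The linear function $r_M(\mathbf f',\cdot)-r_M(\mathbf f,\cdot)$ is nonnegative on $\Gamma(\mathbf f)$ and vanishes at that point. So it vanishes throughout, and $\Gamma(\mathbf f)\subset\Gamma(\mathbf f')$. This proves (8).

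For $y\ne z$, let $f_y=M_{yz}$, $f_z=0$, and let all other coordinates be very negative. Then $L_M(\mathbf f,y)=0$ and $L_M(\mathbf f,z)=M_{yz}+M_{zy}$. By (1), no vector gives a smaller sum of these two losses. Hence $\Gamma(\mathbf f)$ contains $\mathbf e_y$ and $\mathbf q_{yz}$. By (8), $y$ is a Bayes class at $\mathbf q_{yz}$, that is,

$$C_{zy}\le C_{yj}+C_{zj}\quad\text{for all }j.$$

Taking $j=z$ and interchanging $y$ and $z$ gives symmetry. The display is then the triangle inequality.

So $C$ is a metric and $M$ is symmetric in either case of (a). By (8), some $z$ makes the left side of (7) zero. Thus $\varepsilon(C)=0$.

By duality for the assignment problem, the right side of (4) is the minimum of $\sum_{y\in A}(a_y+a'_y)$ subject to $a_x+a'_y\ge d(x,y)$ on $A$. Put $\mathbf t=(\mathbf a+\mathbf a')/2$ on $A$, with large values elsewhere. This shows that the minimum equals $2\min_{\mathbf t\in T}\sum_{y\in A}t_y$. Now $\varepsilon(C)=0$, applied to the uniform distribution on $A$, gives (4).

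*(d) implies (e).* By the triangle inequality, (4) provides a class lying between $y$ and $\pi(y)$ for every $y\in A$ and every maximizing $\pi$. Inserting a fixed point into another cycle never lowers the sum in (4). For $|A|=3$, a 3-cycle is therefore maximizing, and any three classes have a *median*, that is, a class between each two of them. For $|A|=4$, a heaviest perfect matching is maximizing, because a 4-cycle is a union of two matchings.

Join two distinct classes by an edge, of length equal to their distance, when no third class is between them. Then $d$ is the shortest path metric of this graph $G$.

*Step 1: bipartiteness and (G1).* This step follows Bandelt (1985). For an edge $zu$, a median of $z,u,x$ is $z$ or $u$, so

$$|d(x,z)-d(x,u)|=d(z,u).\tag{9}$$

Let $u\ne u'$ be neighbors of $z$ lying between $z$ and $x$, at distances $\ell,\ell'$ from $z$. By (9), $d(u,u')=\ell+\ell'$. A median $w$ of $u,u',x$ then satisfies

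$$d(u,w)=\ell',\qquad d(u',w)=\ell,\qquad d(w,x)=d(z,x)-\ell-\ell'.$$

Suppose that a class $v$ lies between $u$ and $w$ with $0<d(u,v)=a<\ell'$. Then $d(z,v)=\ell+a$ and $d(u',v)=\ell+\ell'-a$, contrary to (9) for the edge $zu'$. So $w$ is adjacent to $u$, and likewise to $u'$.

By induction on $d(z,x)$, all $d$-shortest paths from $z$ to $x$ now have the same number of edges. By (9), this number changes by one across every edge, in the same direction as $d(\cdot,x)$. Hence $G$ is bipartite, and $d$ and $\rho$ have the same shortest paths. In a 4-cycle, the two routes between either pair of opposite vertices therefore have equal length. This gives (G1).

*Step 2: (G3).* In a $K_{3,3}$ all edges have one length $\ell$, and a 3-cycle on each side is a maximizing permutation. By (4), some class is between every two vertices on the same side. It is then adjacent to all six vertices, which contradicts bipartiteness.

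*Step 3: (G2).* The case $|F_z(x)|=1$ is clear, and Step 1 covers $|F_z(x)|=2$. Otherwise, take any three first steps $u_1,u_2,u_3$, with $zu_3$ the shortest of the three edges. A heaviest matching of $\{u_1,u_2,u_3,x\}$ pairs $u_1$ with $u_2$ and $u_3$ with $x$. So some $w$ is between both pairs.

The $u_i$ have the same $\rho$-distance to $x$, so $w\notin\{u_1,u_2\}$. Thus $w$ is adjacent to $u_1$ and $u_2$, and $w\ne u_3$. Being between $u_3$ and $x$, it satisfies $\rho(w,x)=\rho(z,x)-2$ and is adjacent to $u_3$. This gives a $K_{2,3}$. As the triple was arbitrary, all edges from $z$ to $F_z(x)$ have one length.

Let $u_4$ be any further first step. All permutations of $\{u_1,\dots,u_4,x\}$ without fixed points have the same sum, so some $w'$ is between every two of these five classes. Then $w'$ is adjacent to all four $u_i$, and $w'\ne z$. By (G3), $w'=w$. This proves (G2).

*(e) implies (b) and (c).* By Lemma A.3, $\min_{\mathbf t\in T}\mathbf p^T\mathbf t=b(\mathbf p)$ for all $\mathbf p$. Separation of convex sets gives

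$$T=\operatorname{conv}\{\mathbf c_1,\dots,\mathbf c_k\}+\mathbb R_+^k.\tag{10}$$

Given $\mathbf f$, put $\mathbf t=\frac12L_C(\mathbf f,\cdot)$ and choose $\boldsymbol\lambda\in\Delta$ with $C\boldsymbol\lambda\le\mathbf t$. For every $\mathbf p$,

$$\sum_z\lambda_z\{\mathbf p^T\mathbf c_z-b(\mathbf p)\}\le\tfrac12\big\{r_C(\mathbf f,\mathbf p)-\min r_C(\cdot,\mathbf p)\big\}.\tag{11}$$

Predicting any class with $\lambda_z>0$ proves (b).

If $\{x,y\}$ is tight for this $\mathbf t$, then $L_C(\mathbf f,x)+L_C(\mathbf f,y)=2d(x,y)$. So $x$ attains the maximum defining $L_C(\mathbf f,y)$, that is,

$$f_x-f_j\ge d(y,j)-d(y,x)\quad\text{for all }j.\tag{12}$$

Let $\mathbf p$ be positive with unique Bayes class $z$, and let $\mathbf f$ be a minimizer. Then (10) forces $\mathbf t=\mathbf c_z$. Applying (12) with $x=y=z$ proves (c). □

**Proof of Theorem 3.3.** By Theorem 3.2, we may assume that $C$ is admissible.

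*Necessity in (i).* Suppose that distinct $z,w$ have a set $K$ of at least three common neighbors, joined to them by edges of length $\ell$. Put

$$\mathbf t=(\mathbf c_z+\mathbf c_w)/2,\qquad R=\{y:d(y,z)=d(y,w)\}.$$

A pair is tight exactly when both $z$ and $w$ lie between its members. In that case both members are in $R$ or neither is.

Every class $y$ belongs to a tight pair. If $y\notin R$, Lemma A.2(i) gives $|d(y,z)-d(y,w)|=2\ell$, so $y$ pairs with $z$ or $w$. If $y\in R$, then $K\not\subset F_z(y)$, since otherwise Lemma A.2(iii) with $S=\{y,w\}$ would put $w$ between $z$ and $y$. So $y$ pairs with any member of $K\setminus F_z(y)$.

The average $\mathbf p$ of the $\mathbf q_{xy}$ over all tight pairs is therefore positive. For small $\eta>0$, the vector $\mathbf f=-\mathbf t+\eta\mathbf 1_R$ satisfies $L_C(\mathbf f,\cdot)\le2\mathbf t$, so it minimizes the risk at $\mathbf p$. Since $\mathbf t\ge\ell$ with equality exactly on $K\cup\{z,w\}$, the argmax of $\mathbf f$ is $K$. A Bayes class must, like $z$, lie between every tight pair. Any two distinct members of $K$ form a tight pair, and a third member is not between them. So no member of $K$ is a Bayes class.

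*Sufficiency in (i).* A graph in which all triples have medians and which has no $K_{2,3}$ is a median graph. In a median graph, if $z$ and $z'$ are between $x$ and $y$, so is every vertex between $z$ and $z'$ (Mulder, 1980; Bandelt and Chepoi, 2008).

Let $\mathbf f$ be a minimizer at a positive $\mathbf p$, and put $\mathbf t=\frac12L_C(\mathbf f,\cdot)$. As in Lemma A.1, write $\mathbf p$ as a combination of tight pairs with positive weights. Since $b(\mathbf p)=\mathbf p^T\mathbf t$, the Bayes classes are those between all these pairs. Hence a non-Bayes class $j$ is not between two Bayes classes. By Lemma A.2(ii), some $u$ is a first step from $j$ toward every Bayes class.

Since $\mathbf p$ is positive, (10) gives $\mathbf t=\sum\lambda_z\mathbf c_z$ with weights on Bayes classes only. Also $j$ belongs to a tight pair $\{j,y\}$, as otherwise $t_j$ could be lowered. Each $z$ with $\lambda_z>0$ is between $j$ and $y$, so

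$$d(j,y)=d(j,u)+d(u,z)+d(z,y).$$

Thus $\{u,y\}$ is tight and $d(y,u)<d(y,j)$. By (12), $f_u>f_j$.

*Necessity in (ii).* We use the tripod obstruction of Fei and Luo (2026). Suppose that $z$ has three neighbors, and let $\mathbf p$ be uniform on them. Lowering all other scores of a minimizer does not increase its risk, so some minimizer has its argmax among the three. Each of them has larger expected cost than $z$. Hence the graph is a path or an even cycle, and cycles of length six or more violate (G2).

*Sufficiency in (ii).* Let $\mathbf f$ be a minimizer at any $\mathbf p$, put $\mathbf t=\frac12L_C(\mathbf f,\cdot)$, and let $j$ be non-Bayes. By Lemmas A.3 and A.2(i), $j$ has a neighbor $u$ such that $W=\{y:u\in F_j(y)\}$ has probability above one half. Some tight pair $\{x,y\}$ lies in $W$. Otherwise we could improve $\mathbf t$ by lowering it slightly on $W$ and raising it equally elsewhere.

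In a path or a 4-cycle, $W$ is a shortest path starting at $u$. We may therefore name the pair so that $d(y,x)\le d(y,u)<d(y,j)$. By (12), $f_x>f_j$. □

**Proof of Theorem 4.1.** Feasibility follows from (10). We show that every $\mathbf t\in T$ dominates a convex combination of at most four columns of $C$.

Lower the coordinates of $\mathbf t$ until each class belongs to a tight pair. Let $\Phi$ be the face of $T$ on which these pairs are tight. It is bounded, and by (10) its vertices are columns of $C$. By Carathéodory's theorem, it suffices to prove that $D=\dim\Phi$ is at most three.

Fix a vertex $\mathbf c_z$ of $\Phi$. The set $\Phi-\mathbf c_z$ spans the vectors $\mathbf s$ with $s_x+s_y=0$ on tight pairs. Consider the graph of tight pairs, with loops counted as odd cycles. Such an $\mathbf s$ vanishes on its nonbipartite components and takes opposite values on the two sides of each bipartite component. So there are $D$ bipartite components.

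Choose a generic $\mathbf s\in\Phi-\mathbf c_z$, with absolute values $\theta_1>\dots>\theta_D>0$ on these components. In component $i$, choose a tight pair $x_i,y_i$ with $s_{x_i}=-\theta_i$ and $s_{y_i}=\theta_i$. Since $z$ is between them, $F_z(x_i)\cap F_z(y_i)=\emptyset$.

Recall that $z$ is not between $x$ and $y$ when $s_x+s_y<0$. For $2\le i\le D$, Lemma A.2(ii) thus gives a common first step $u_i$ toward $x_1,\dots,x_{i-1},y_i$. It also gives a common first step $u_{D+1}$ toward $x_1,\dots,x_D$. These steps are distinct, because $u_i\notin F_z(x_i)$ while $u_j\in F_z(x_i)$ for $j>i$.

If $D\ge4$, then $u_3,u_4,u_5\in F_z(x_1)\cap F_z(x_2)$. Lemma A.2(iii) gives $F_z(x_1)=F_z(x_2)$. But $u_2$ belongs to the first set and not to the second. Hence $D\le3$.

Consequently, the optimal value of (5) at $\delta^*(\mathbf f)$ is at least $1/4$. All terms on the left of (11) are nonnegative, so

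$$\mathbf p^T\mathbf c_{\delta^*(\mathbf f)}-b(\mathbf p)\le2\{r_C(\mathbf f,\mathbf p)-\min r_C(\cdot,\mathbf p)\}.$$

The values of (5) are piecewise linear in $\mathbf f$, so $\delta^*$ is measurable. Integration over $\boldsymbol X$ gives (6).

For sharpness, take $K_{3,3}$ with sides $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, remove the edge $a_3b_3$, and use unit lengths. Let $\mathbf t$ be the average of the columns of $a_1,a_2,b_1,b_2$. It equals 1 on these classes and $3/2$ on $a_3,b_3$. At $\mathbf q_{a_2a_3}$ the Bayes cost is 1, and by (3) the vector $\mathbf f=-\mathbf t$ has excess risk at most $1/2$. Predicting $a_1$ or $b_3$ has excess cost 1. The automorphisms of the graph preserve $\mathbf t$ and carry every class to $a_1$ or $b_3$. So whatever a rule predicts at $\mathbf f$, some distribution forces a constant of at least 2. □
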